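# A Corrected Dead-Zone Theorem for Adaptive Observation in Native Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the main theorem of Niu, Wang, Moon, L'Afflitto, Kurdila, and Stilwell on adaptive observation in vector-valued native spaces. That theorem is false as stated, and a scalar equilibrium refutes it. A corrected version is proved from one differential inequality, with no analysis of switching times. Only the dead-zone is redesigned, and the error is ultimately confined to a larger ball. The corrected theorem assumes a kernel bounded on the diagonal and, when noise is present, a known bound on the initial state and function errors. As in the original design, the switch depends on the unmeasured state error. Explicit examples show why the size of the dead-zone, its shape, and the conclusion are changed.

## I. Introduction

This paper concerns the adaptive observer of [1], which estimates the state of a plant from noisy outputs when the matched uncertainty lies in a reproducing kernel Hilbert space (RKHS, or native space). Theorem 1 of [1] asserts that the observation error enters a ball of explicit radius $E_0$ in finite time and stays there. **That statement is false, so it has no proof at full strength.** We give a counterexample satisfying all of its hypotheses, and then a short proof of a weaker, corrected statement.

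The correction keeps the plant, the observer, the direction of adaptation, and the class of continuous bounded noises. It assumes a kernel bounded on the diagonal. The dead-zone becomes an ellipsoid of size of order $E_0+\sqrt{\bar\delta R}$, where $\bar\delta$ bounds the noise and $R$ bounds the initial errors. Without noise, the result applies to the unmodified law of [1] and gives convergence to zero.

The tools are classical. Dead-zones in adaptive laws were studied by Peterson and Narendra [2]. A Lyapunov function that is flat inside the dead-zone appears in Slotine and Coetsee [3]. The closest earlier argument is that of Boffi, Tu, and Slotine [4, Sec. 6], who compose a Lyapunov function with a continuously differentiable dead-zone. Noise-free convergence over an RKHS, with the full state measured, is proved by Bobade et al. [5]. Our proof follows this line of work and reduces to the usual noise-free argument when there is no noise and no dead-zone. It also handles the discontinuous switch directly and controls a noise term omitted in [1]. Our examples are in the spirit of the bursting scenarios of Tsakalis [6].

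Section II fixes notation, and Section III states and refutes the original claim. Section IV proves the corrected theorem. Section V treats finite-dimensional laws and the existence of solutions. Section VI tests the corrections on examples, and Section VII lists what remains open.

## II. Notation on Vector-Valued Native Spaces

Let $\mathfrak K$ be a continuous, symmetric, positive-semidefinite kernel on $\Omega\subseteq\mathbb R^m$. Throughout, we assume that
$$\sup_{y\in\Omega}\mathfrak K(y,y)<\infty .$$
This assumption is not stated in [1]. It holds for compact $\Omega$ and for translation-invariant kernels, including the Sobolev–Matérn kernels used there.

Let $\mathcal H$ be the native space of $\mathfrak K$, let $\boldsymbol{\mathcal H}\triangleq\mathcal H^m$, and write $\mathfrak K_y\triangleq\mathfrak K(y,\cdot)$. The reproducing property reads
$$\langle g,\mathfrak K_y\alpha\rangle=\alpha^{\rm T}g(y),\qquad g\in\boldsymbol{\mathcal H},\ \alpha\in\mathbb R^m. \tag{1}$$
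For a symmetric positive-definite $\Gamma\in\mathbb R^{m\times m}$, put $\|g\|_\Gamma^2\triangleq\langle g,\Gamma^{-1}g\rangle$. By (1) and the Cauchy–Schwarz inequality,
$$\|g(y)\|\le\kappa\|g\|_\Gamma,\qquad \kappa^2\triangleq\lambda_{\max}(\Gamma)\sup_{y\in\Omega}\mathfrak K(y,y). \tag{2}$$
Unmarked norms are Euclidean or spectral, and $s_+\triangleq\max\{s,0\}$.

## III. Problem Statement

The plant, observer, and adaptive law of [1] are
$$\dot x=Ax+B\big(u+f(y)\big),\qquad y=Cx+\delta, \tag{3}$$
$$\dot{\hat x}=A\hat x+L(y-C\hat x)+B\big(u+\hat f(y)\big), \tag{4}$$
$$\dot{\hat f}=\mu\,\Gamma\,\mathfrak K_y\,(y-C\hat x). \tag{5}$$
Here $x(t)\in\mathbb R^n$, the input $u$ is bounded and measurable, and $f\in\boldsymbol{\mathcal H}$ is unknown. The noise $\delta$ is continuous with $\|\delta(t)\|\le\bar\delta$, and $\mu(t)\in[0,1]$ is a switch. A *solution* is locally absolutely continuous on $[t_0,\infty)$, has $y(t)\in\Omega$, and satisfies the equations almost everywhere (a.e.).

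With $A_e\triangleq A-LC$, a symmetric positive-definite $P$, a matrix $W$, and a scalar $\epsilon>0$ are assumed to satisfy the Lur'e equations
$$A_e^{\rm T}P+PA_e=-Q,\qquad Q\triangleq W^{\rm T}W+\epsilon P,\qquad PB=C^{\rm T}. \tag{6}$$
In [1], $(A,B,C)$ is also minimal and strictly positive real. Our examples have these properties, but our theorems need only (6). Set
$$\lambda\triangleq\epsilon\lambda_{\min}(P)+\lambda_{\min}(W^{\rm T}W),\qquad E_0\triangleq\frac{\bar\delta\|PL\|}{\lambda},$$
so that $Q\succeq\lambda I$. The errors $e\triangleq x-\hat x$ and $\tilde f\triangleq f-\hat f$ obey
$$\dot e=A_ee+B\tilde f(y)-L\delta,\qquad \dot{\tilde f}=-\mu\,\Gamma\,\mathfrak K_y\,(Ce+\delta). \tag{7}$$

Theorem 1 of [1] takes $\mu=1$ if $\|e\|\ge E_0$ and $\mu=0$ otherwise. It claims that, if every initial condition gives a unique solution with $\tilde f$ of class $C^1$, then $\|e(t)\|\le E_0$ for all large $t$.

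**Proposition 1.** *This claim is false.*

*Proof.* Take $n=m=1$, $A=-1$, $B=C=P=\Gamma=\epsilon=1$, $L=\ell\ge0$, and $W=\sqrt{1+2\ell}$. Use the kernel $\exp(-(y_1-y_2)^2)$ on $\mathbb R$. For $\bar\delta>0$, let
$$u\equiv0,\qquad \delta\equiv-\bar\delta,\qquad f=\bar\delta\,\mathfrak K_0 .$$
Then $x\equiv\bar\delta$, $y\equiv0$, $\hat x\equiv0$, $\hat f\equiv0$ solves (3)–(5) for any switch, and
$$e\equiv\bar\delta>\frac{\ell\,\bar\delta}{1+\ell}=2E_0 .$$

To verify the uniqueness hypothesis, take $\ell=0$, so that $E_0=0$ and $\mu\equiv1$. The plant equation is globally Lipschitz. Given its solution, (4)–(5) is an affine equation in $\mathbb R\times\mathcal H$ with continuous coefficients. Hence every initial condition gives a unique global $C^1$ solution. ∎

The same equilibrium refutes the finite-dimensional Theorem 2 of [1]. With the single center $0$, that theorem claims that eventually $|e|\le d$ for any dead-zone width $d>2E_0$. This fails for $d<\bar\delta$.

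The argument in [1] has three gaps:

- It cancels $Ce$ against $y-C\hat x$, although the two differ by $\delta$.
- Its estimate guarantees a negative derivative only beyond radius $2E_0$.
- The decrease of a function of both $e$ and $\tilde f$ does not prevent $e$ from leaving the dead-zone.

## IV. A Corrected Distributed Parameter Solution

Let $\bar p\triangleq\lambda_{\max}(P)$ and $\chi\triangleq\sqrt{\bar p/\lambda_{\min}(P)}$. For $d\ge0$, define
$$s\triangleq e^{\rm T}Pe-\bar p\,d^2,\qquad \mu=\begin{cases}1,&s>0,\\0,&s<0.\end{cases} \tag{8}$$
When $s=0$, any measurable choice of $\mu\in[0,1]$ is allowed, so sliding motions are included. The *dead-zone* $\{s\le0\}$ is the smallest sublevel set of $e^{\rm T}Pe$ that contains the ball of radius $d$.

**Theorem 1.** *Let the kernel be as in Section II and let (6) hold. Consider any solution of (3)–(5) with the switch (8). Suppose that $R>0$ and $d$ satisfy*
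$$e(t_0)^{\rm T}Pe(t_0)+\|\tilde f(t_0)\|_\Gamma^2<R^2, \tag{9}$$
$$d\ge d_*\triangleq2\sqrt{E_0^2+\kappa\bar\delta R/\lambda}. \tag{10}$$
*Then $\|\tilde f(t)\|_\Gamma<R$ for all $t\ge t_0$, and $s_+(t)\to0$. In particular, for every $\rho>\chi d$ there exists $T\ge t_0$ such that $\|e(t)\|\le\rho$ for all $t\ge T$.*

*If $d>d_*$, then the total time spent outside the dead-zone is at most $2R^2/\big(\lambda(d^2-d_*^2)\big)$.*

*Proof.* Let
$$V\triangleq s_++\|\tilde f\|_\Gamma^2 .$$
We have $\frac{d}{dt}s_+=\mu\dot s$ a.e. This is clear where $s\ne0$. At a non-isolated zero of $s$, both derivatives vanish if they exist, and the isolated zeros are countable.

By (1), (6), and (7),
$$\dot s=-e^{\rm T}Qe-2e^{\rm T}PL\delta+2(Ce)^{\rm T}\tilde f(y),\qquad \tfrac{d}{dt}\|\tilde f\|_\Gamma^2=-2\mu(Ce+\delta)^{\rm T}\tilde f(y).$$
Therefore
$$\dot V=-\mu\big[e^{\rm T}Qe+2e^{\rm T}PL\delta+2\delta^{\rm T}\tilde f(y)\big]\quad\text{a.e.} \tag{11}$$
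As long as $V\le R^2$, the bound (2) and the inequality $2E_0\|e\|\le\frac12\|e\|^2+2E_0^2$ give
$$\dot V\le-\mu\big[\lambda\|e\|^2-2\lambda E_0\|e\|-2\kappa\bar\delta R\big]\le-\frac\lambda2\,\mu\,\big(\|e\|^2-d_*^2\big)\le-\frac{\lambda}{2\bar p}\,\mu s. \tag{12}$$
Since $\mu s=s_+\ge0$ and $V(t_0)<R^2$, there is no first time at which $V=R^2$. Thus $V<R^2$ for all time, and (12) shows that $s_+$ is integrable.

The bound on $V$ bounds $e$ and $\tilde f$, and hence $\dot e$ by (2) and (7). So $s_+$ has a Lipschitz constant $M>0$, and
$$\frac{s_+(t)^2}{2M}\le\int_t^\infty s_+(\tau)\,d\tau\longrightarrow0 .$$
This gives $\limsup_{t\to\infty}\|e(t)\|\le\chi d$.

Finally, $\|e\|\ge d$ whenever $\mu>0$, so (12) gives $\dot V\le-\frac\lambda2(d^2-d_*^2)\mu$. Integration yields the last assertion. ∎

If $\bar\delta=0$, we may take $d=0$ and $\mu\equiv1$, which is exactly the law of [1]. No knowledge of $R$ is then needed, and Theorem 1 gives $e(t)\to0$ for every initial condition. This confirms the noise-free convergence asserted in [1], for kernels bounded on the diagonal.

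The dependence on $R$ comes only from the last term of (11). If (5) were driven by the noise-free signal $Ce$, that term would be absent, and the same proof would work with $d_*=2E_0$. For Lipschitz noise, the term can also be removed by a change of variables familiar from unknown-input observers.

**Corollary 1.** *Let the kernel be as in Section II, let (6) hold, let $B$ have full column rank, and let $\delta$ be Lipschitz. Put $G\triangleq B(CB)^{-1}$ and $w\triangleq G\dot\delta-AG\delta$. In (8), replace $e$ by $z\triangleq e+G\delta$, and take $d\ge2\operatorname{ess\,sup}\|Pw\|/\lambda$. Then every solution satisfies*
$$\limsup_{t\to\infty}\|e(t)\|\le\chi d+\|G\|\bar\delta .$$

*Proof.* The matrix $CB=B^{\rm T}PB$ is invertible and $CG=I$, so (7) becomes
$$\dot z=A_ez+B\tilde f(y)+w,\qquad\dot{\tilde f}=-\mu\,\Gamma\,\mathfrak K_y\,Cz .$$
In place of (11) and (12), for all values of $V$ we obtain
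$$\dot V=-\mu\big[z^{\rm T}Qz-2z^{\rm T}Pw\big]\le-\frac\lambda2\mu\big(\|z\|^2-d^2\big)\le-\frac{\lambda}{2\bar p}s_+ .$$
As before, $s_+$ is integrable and Lipschitz, so $\limsup\|z\|\le\chi d$. ∎

## V. Finite-Dimensional Adaptive Laws

### A. Smoothed Dead-Zone

Given centers $\xi_1,\dots,\xi_N\in\Omega$, let $\Pi_N$ be the orthogonal projection onto
$$\boldsymbol{\mathcal H}_N\triangleq\operatorname{span}\{\mathfrak K_{\xi_i}\alpha:1\le i\le N,\ \alpha\in\mathbb R^m\}.$$
It acts in the same way on each component, so it commutes with $\Gamma$ and does not increase $\|\cdot\|_\Gamma$. Put
$$\eta_N\triangleq\sup_{y\in\Omega}\|(f-\Pi_Nf)(y)\|,\qquad E_N\triangleq E_0+\|C\|\eta_N/\lambda .$$
For $\beta>0$, let $\sigma(s)\triangleq\min\{1,s_+/\beta\}$, with $s$ as in (8). Replace (5) by
$$\dot{\hat f}=\sigma(s)\,\Gamma\,\Pi_N\mathfrak K_y(y-C\hat x),\qquad\hat f(t_0)\in\boldsymbol{\mathcal H}_N. \tag{13}$$

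**Theorem 2.** *Let the kernel be as in Section II, assume (6) and (9), and let $d\ge2\sqrt{E_N^2+\kappa\bar\delta R/\lambda}$. Along any solution of the plant (3), equations (4) and (13) have a unique solution on $[t_0,\infty)$, and $\limsup_{t\to\infty}\|e(t)\|\le\chi d$. The same holds with $\boldsymbol{\mathcal H}_N=\boldsymbol{\mathcal H}$ and $\eta_N=0$.*

*Proof.* Let $\tilde f_N\triangleq\Pi_Nf-\hat f\in\boldsymbol{\mathcal H}_N$. The vector field for $(e,\tilde f_N)$ is continuous in time. It is bounded and Lipschitz on bounded sets, uniformly in time. Hence a unique local solution exists and continues as long as it stays bounded.

Let $\Phi(s)\triangleq\int_0^s\sigma$, so that $(s-\beta)_+\le\Phi(s)\le s_+$, and take
$$V\triangleq\Phi(s)+\|\tilde f_N\|_\Gamma^2 .$$
Then $V(t_0)<R^2$. Since $\Pi_N\tilde f_N=\tilde f_N$, identity (11) holds with $\mu=\sigma(s)$ and $\tilde f_N$ in place of $\tilde f$, apart from the additional term
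$$2\mu(Ce)^{\rm T}(f-\Pi_Nf)(y)\le2\mu\|C\|\eta_N\|e\| .$$
Thus (12) holds with $E_N$ replacing $E_0$, also in the definition of $d_*$. It follows that $V<R^2$, that the solution is global, and that $\sigma(s)s$ is integrable and Lipschitz in time. Therefore $\sigma(s)s\to0$, and so $s_+\to0$. ∎

### B. Existence for the Discontinuous Law

Theorem 1 does not require uniqueness. The next result shows that it is not vacuous.

**Proposition 2.** *Let the kernel be as in Section II, and assume (6), (9), and (10). Along any solution of the plant (3), equations (4), (5), and (8) have a solution on $[t_0,\infty)$ with the given initial data.*

*Proof.* Apply Theorem 2 on the whole space with $\beta=1/j$, obtaining $(e_j,\tilde f_j,\mu_j)$. Since $V<R^2$, the $\tilde f_j$ are uniformly bounded, and the $e_j$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $e_j\to e$ locally uniformly and $\mu_j\to\mu$ weak-$*$ in $L^\infty$, with $0\le\mu\le1$. Where $s(t)\ne0$, the value $\mu_j(t)$ eventually equals that prescribed by (8). Hence $\mu$ satisfies (8) a.e.

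For each $t$,
$$\tilde f_j(t)=\tilde f(t_0)-\int_{t_0}^t\mu_j\,\Gamma\,\mathfrak K_y(Ce_j+\delta)\,d\tau$$
converges weakly to the same expression with $\mu$ and $e$, which we call $\tilde f(t)$. By (1) and (2), the values at $y(t)$ converge and are uniformly bounded. Dominated convergence in the integrated equation for $e_j$ now gives (7). ∎

## VI. Analytical Examples

This section shows how far Theorem 1 can be strengthened. None of it is used in the proofs above.

First, in Proposition 1 we may take $R=2\bar\delta$. Then $\chi=1$ and $d_*\to\bar\delta=|e|$ as $\ell\to\infty$. So the bound $\chi d_*$ cannot be multiplied by any universal constant smaller than one.

### A. Prescribing the Observation Error

Let $m=1$, $\Omega=[-1,1]$, $\mathfrak K(y_1,y_2)=y_1y_2$, $\Gamma=1$, $f=0$, $L=0$, and $t_0=0$. Then $\kappa=1$ and $E_0=0$. The function error has the form $\tilde f(y)=\theta y$, with norm $|\theta|$. We use two plants:

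- **(S1)** $A=-1$ and $B=C=P=1$, with $\lambda=2$.
- **(S2)** $A=\begin{bmatrix}0&1\\-1/8&-2\end{bmatrix}$, $B=\begin{bmatrix}0\\1\end{bmatrix}$, $C=\begin{bmatrix}1&1\end{bmatrix}$, and $P=\begin{bmatrix}17/8&1\\1&1\end{bmatrix}$.

For (S2), $Q=\operatorname{diag}(1/4,2)$, so (6) holds for small $\epsilon$.

In both plants, every bounded Lipschitz function $v$ equals $Cx$ along some trajectory with bounded input. For (S1), take $x=v$ and $u=\dot v+v$. For (S2), solve $\dot r+r=v$ with $r(0)=0$, and take $x=(r,\dot r)$ and $u=\ddot r+2\dot r+r/8$.

**Lemma 1.** *For either plant, let $e$, $g$, and $\delta$ be bounded Lipschitz functions with $\dot e=Ae+Bg$. Let $\mu(t)$ be the value of the switch along $e$, and put*
$$J(t)\triangleq\int_0^t\mu\,g\,(Ce+\delta)\,d\tau .$$
*If $\theta_0>0$ and $\theta_0^2>\sup g^2+2\sup J$, then $e$ is the observation error of a solution with noise $\delta$, a bounded input, and $\theta(0)=\theta_0$.*

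*Proof.* Set $\theta\triangleq(\theta_0^2-2J)^{1/2}$ and $y\triangleq g/\theta$. Then $\inf\theta>\sup|g|$, so $|y|\le1$. Moreover, $\theta y=g$ and $\dot\theta=-\mu y(Ce+\delta)$, which gives (7). Since $\dot\theta$ is bounded, $y$ is Lipschitz. Choose a plant trajectory with $Cx=y-\delta$, and set $\hat x\triangleq x-e$. ∎

### B. The Size of the Dead-Zone

**Proposition 3.** *For (S1), let $\bar\delta>0$, $R\ge19\bar\delta$, and $a\triangleq d_*/\sqrt{38}$. For every $d\in[0,a)$, there are a bounded input, an admissible noise, and a solution with switch (8) that satisfies (9) and has $e(t)\ge a$ for all $t$.*

*Proof.* Here $d_*^2=2\bar\delta R$, so $R=19a^2/\bar\delta$ and $a\ge\bar\delta$. Let $\omega\triangleq9a/\bar\delta\ge9$, and take
$$e=a(2+\sin\omega t),\qquad\delta=-\bar\delta\cos\omega t,\qquad g=\dot e+e .$$
Then $\mu\equiv1$. The mean of $g(e+\delta)$ is $\frac92a^2-\frac12a\omega\bar\delta=0$, so $J$ is periodic. From $|g|\le\frac43a\omega$ and $|e+\delta|\le4a$, we get
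$$J\le\tfrac{32\pi}{3}a^2\le\tfrac12a^2\omega^2 .$$
Lemma 1 therefore applies with $\theta_0=2a\omega$. Finally, $e(0)^2+\theta_0^2\le328a^4/\bar\delta^2<R^2$. ∎

Thus the order $\sqrt{\bar\delta R}$ in (10) cannot be reduced in general. The case $d=0=E_0$ is the unmodified law of [1]. For this plant, that law has no ultimate bound that is uniform over initial conditions, bounded inputs, and admissible noises.

### C. The Shape of the Dead-Zone

**Proposition 4.** *For (S2), let $\delta\equiv0$, and use the Euclidean switch $\mu=1$ if $\|e\|\ge1$ and $\mu=0$ otherwise. For every $M$, some solution with bounded input has $\limsup\|e\|\ge M$.*

*Proof.* For smooth $q$, the functions $e=(q,\dot q)$ and $g=\ddot q+2\dot q+q/8$ satisfy $\dot e=Ae+Bg$. For $q_0=\alpha\cos(t/2)$,
$$\|e\|^2=\alpha^2\big(1-\tfrac34\sin^2(t/2)\big),\qquad g\,Ce=(2\dot q_0-q_0/8)(q_0+\dot q_0).$$
The function $g\,Ce/\alpha^2$ does not depend on $\alpha$ and equals $-1/8$ at the zeros of $\sin(t/2)$. For $\alpha>1$ close to $1$, the switch is on only in small neighborhoods of those zeros. Each period of length $4\pi$ then contributes some $-c<0$ to $J$.

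Choose a smooth $b$, compactly supported in $(0,4\pi)$, with $\max(q_0+b)\ge M$. For a positive integer $K$, set
$$q(t)=q_0(t)+\sum_{j\ge0}b(t-4\pi Kj).$$
Each period of length $4\pi K$ contributes $c'-(K-1)c$ to $J$, where $c'$ does not depend on $K$. For large $K$ this is negative, so $J$ is bounded above and Lemma 1 applies. ∎

For such a solution, choose $R$ to satisfy (9), and then choose $\bar\delta>0$ so small that $d_*<1$. This shows that Theorem 1 fails if the ellipsoid is replaced by the ball of radius $d=1$, even if $\chi$ is replaced by any other constant.

### D. The Strict Inequality in the Conclusion

**Proposition 5.** *The condition $\rho>\chi d$ in Theorem 1 cannot be weakened to $\rho\ge\chi d$, even when $d>d_*$.*

*Proof.* For (S1), where $\chi=1$, take $d=1$, $\delta\equiv0$, $e=(1+\exp(-t))\sin t$, and $g=\dot e+e$. If $|e|\ge1$, then $\cos^2t\le2\exp(-t)$, and the set of such times has finite measure. So $J$ is bounded and Lemma 1 applies.

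Choose $R$ to satisfy (9), and then $\bar\delta>0$ so that $d_*<1$. All hypotheses of Theorem 1 hold, yet $|e(t)|>1$ at $t=\pi/2+k\pi$ for every integer $k\ge0$. ∎

## VII. Conclusion

This paper showed that the ultimate bound claimed in [1] fails, and proved a replacement from the single inequality (12). For kernels bounded on the diagonal, the error converges to an ellipsoidal dead-zone sized by the noise bound and a bound on the initial errors. The same inequality covers smoothed finite-dimensional laws.

Two questions are not settled here. We do not claim that the factor $\chi$ is optimal when $P$ is not a multiple of the identity. Also, our switches, like those of [1], use the state error. A design driven only by measured signals requires a separate analysis.
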